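# Minimax Rates for Averages of Conditional Quantiles in Barron's Neural Network Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax exponent for estimating a weighted average of a conditional quantile function that belongs to Barron's class in a fixed dimension $d$. The response is bounded, and the covariate and conditional densities are bounded above and below. The conditional density is $s$-Hölder in the response, with no regularity in the covariates. For i.i.d. or geometrically β-mixing data, a root-$n$ asymptotically normal estimator exists if $s>\max\{d/(d+2),\,d/8\}$. If the inequality is strictly reversed, the minimax rate is slower by a power of $n$. For β-mixing coefficients of order $k^{-\beta_0}$ with $\beta_0>d+2$, the same holds with $d/8$ replaced by $(1+1/\beta_0)d/8$. The corresponding average of a conditional mean is root-$n$ estimable in all these cases.

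**Keywords:** Conditional quantiles, Barron class, mixing processes, linear functionals, minimax rate.

**AMS Subject Classification:** 62G20, 62G08, 62M10.

## § 1. Introduction

A conditional quantile function $\theta_0$ of several variables is usually reported through a few averages. Such parameters were studied by Chaudhuri, Doksum and Samarov (1997) with local polynomials, and by Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) with series. In these methods the number of derivatives required of $\theta_0$ grows with the dimension.

Neural networks offer a way around this requirement. White (1992) proved that network quantile estimators are consistent. Zhang (2004) obtained mean square rates over the class of Barron (1993), for independent and for mixing data, and found the same bounds as for regression. Chen and White (1999) obtained rates $o(n^{-1/4})$ and deduced root-$n$ normality for smooth functionals, under approximation conditions on a Riesz representer. For quantiles this representer involves $1/f(\theta_0(x)|x)$, where $f$ is the conditional density. A model for $\theta_0$ says nothing about how that function depends on $x$.

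We ask whether quantiles remain as easy as regression when the target is
$$\psi=\mathsf E\,[v(X)\theta_0(X)],$$
with $v$ a known bounded weight, and nothing is assumed about the regularity of $f$ in $x$. For a conditional mean the corresponding parameter is $\mathsf E[v(X)Y]$. A sample average estimates it at rate $n^{-1/2}$ whenever the mixing coefficients are summable.

For quantiles the answer is different. Suppose that the response is bounded, the densities are bounded above and below, $f$ is $s$-Hölder in the response, and $\beta(k)=O(k^{-\beta_0})$ with $\beta_0>d+2$. We prove that the minimax root mean square error is $n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac12,\ \ (1+s)\frac{d+2}{4d+4},\ \ \frac{4\sigma+1}{2\sigma+1}\cdot\frac{d+4}{4d+8}\Big\},\qquad \sigma=\frac{s}{1+1/\beta_0}.\tag{1}$$
Independent and geometrically mixing data correspond to $\beta_0=\infty$. Thus a smoothness requirement proportional to $d$ reappears, now in the response variable. With independent data and a Lipschitz density, root-$n$ estimation is possible for $d\le7$ and impossible for $d\ge9$. Moreover, whenever the third term determines the independent rate, every finite $\beta_0$ makes the rate strictly worse.

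The closest earlier results are the following.

- For conditional means, Hirshberg and Wager (2021) and Bradic, Chernozhukov, Newey and Zhu (2019) obtain root-$n$ estimators with little or no structure on the representer.
- For quantiles, Belloni, Chernozhukov and Kato (2019) and Zhong and Wang (2021) impose structure on density-weighted projections.
- Jin and Syrgkanis (2025) give sharp bounds, including for quantile functionals, when only the errors of two preliminary estimators are known.
- Zhang, Liu and Zhang (2026) construct higher-order estimators of quantile treatment effects over Hölder classes.

To our knowledge neither (1) nor the resulting threshold was known.

Several ideas are borrowed. The use of balancing weights follows Hirshberg and Wager (2021). The recursion in Lemma 3.4 is related to the truncated higher-order expansions of Robins, Li, Tchetgen and van der Vaart (2008) and to the multilevel method of Giles (2008). The first lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The second uses sparse priors, as in Ingster and Suslina (2003) and Cai and Guo (2017), and a Markov chain of the kind used by Doukhan, Massart and Rio (1994).

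Section 2 describes the model. Section 3 proves one upper bound and two lower bounds. Section 4 combines them.

## § 2. Notations and Assumptions

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary. We observe $Z_1,\dots,Z_n$, and $Z=(X,Y)$ denotes a generic observation. The β-mixing coefficients are
$$\beta(k)=\mathsf E\sup_{A\in\sigma(Z_t,\,t\ge k)}\big|\mathsf P(A\mid Z_t,\,t\le0)-\mathsf P(A)\big|.$$
We consider three kinds of processes:

i) i.i.d. sequences;

ii) those satisfying condition-(a): $\beta(k)\le\mu e^{-\mu'k}$ for $k\ge1$;

iii) those satisfying condition-(b): $\beta(k)\le\mu k^{-\beta_0}$ for $k\ge1$.

Here $\mu,\mu',\beta_0>0$. In the first two cases we put $\beta_0=\infty$.

Fix $\xi\in(0,1)$ and define $\theta_0$ by $\mathsf P(Y\le\theta_0(x)\mid X=x)=\xi$. Let $\nu$ be the uniform probability on $\mathcal X=[-1,1]^d$. Inner products and the norms $\|\cdot\|_j$ refer to $\nu$. Fix $M>2$, $C_0>0$ and $s\ge0$. The hypotheses are:

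**H1:** $|Y|\le1$.

**H2:** $X$ has a density $f_X$ with respect to $\nu$, and $1/M\le f_X\le M$.

**H3:** $Y$ has a conditional density with $1/M\le f(y|x)\le M$ for $|y|\le1$. If $s>0$, the derivatives of $f(\cdot|x)$ up to order $\lceil s\rceil-1$ are bounded by $M$, and the last one is Hölder of order $s-\lceil s\rceil+1$ with constant $M$.

**H4:** $\theta_0$ is the restriction to $\mathcal X$ of a real function in
$$\mathcal F=\Big\{\theta(x)=\int e^{i\omega\cdot x}\widetilde\theta(\omega)\,d\omega:\ \int|\omega|_1|\widetilde\theta(\omega)|\,d\omega\le C_0\Big\}.$$

The weight $v$ is measurable, with $|v|\le1$ and $\|v\|_2>0$. Let $\mathcal P$ be the set of all processes of one of the three kinds that satisfy H1–H4, with all constants fixed. The minimax risk is
$$\mathcal R_n=\inf_{\widehat\psi}\sup_{\mathcal P}\big\{\mathsf E(\widehat\psi-\psi)^2\big\}^{1/2}.$$

Two scales govern the problem:
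$$\delta=n^{-(d+2)/(4d+4)},\qquad \rho=n^{-(d+4)/(4d+8)}=\delta^{1+d/(d+2)^2}.\tag{2}$$
The first is the accuracy with which we estimate $\theta_0$ in $L^2$. The second is the size of certain sparse trigonometric polynomials in $\mathcal F$ that the sample cannot detect.

The letters $C,c$ denote positive constants that depend neither on $n$ nor on the process, and $n$ is taken large. We write $x\preceq y$ for $x\le C(\log n)^Cy$.

For a power of two $R$, divide $\mathcal X$ into $R^d$ equal cubes, called cells. The operator $\Pi_R$ replaces a function by its $\nu$-average on each cell, and $\Pi_R^\perp=I-\Pi_R$.

## § 3. Fundamental Theorems

**Theorem 3.1** Suppose H1–H4 hold. Let $d+2<p<\beta_0$ and $\tau=1+1/p$, and put
$$\Delta_n=\delta^{1+s}+\rho^{(4s+\tau)/(2s+\tau)}.$$
There is an estimator such that
$$\sup_{\mathcal P}\{\mathsf E(\widehat\psi-\psi)^2\}^{1/2}\le Cn^{-1/2}+C(\log n)^C\Delta_n .$$
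If $\Delta_n=O(n^{-1/2-c})$, then for every process in $\mathcal P$,
$$\sqrt n(\widehat\psi-\psi)\Rightarrow \mathcal N\Big(0,\sum_{k\in\mathbb Z}\mathsf{Cov}(\varphi_0(Z_0),\varphi_0(Z_k))\Big),\tag{3}$$
where
$$\varphi_0(Z)=v(X)\Big\{\theta_0(X)+\frac{\xi-1_{[Y\le\theta_0(X)]}}{f(\theta_0(X)|X)}\Big\}.$$

**Theorem 3.2** Under H1–H4, for every $s\ge0$ and $0<\beta_0\le\infty$,
$$\mathcal R_n\ge cn^{-1/2}+c(\log n)^{-C}\delta^{1+s}.$$

**Theorem 3.3** Under H1–H4, if $0<\beta_0\le\infty$ and $\sigma=s/(1+1/\beta_0)>1/2$, then
$$\mathcal R_n\ge c(\log n)^{-C}\rho^{(4\sigma+1)/(2\sigma+1)}.$$

Six lemmas prepare the proof of Theorem 3.1, and its assumptions hold throughout them. Fix a power of two $R_0\asymp n^{1/(d+2)}$, and let $K_0=R_0^d$. Since $p>d+2$,
$$\rho^2\asymp\frac{K_0^{1/2}}n\asymp\frac{1}{R_0\sqrt n},\qquad K_0^\tau\le n^{1-c},\qquad K_0^{1/p}\delta^{2-\tau}\le n^{-c}.\tag{4}$$
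For the last inequality, note that $\delta^{p-1}\le n^{-(d+2)/4}$ and $(d+2)/4>d/(d+2)$.

The first lemma is due to Viennet (1997).

**Lemma 3.1** There is a function $V\ge1$ with $\mathsf EV(Z)^p\le C$ such that, for all $N$ and all bounded $g$,
$$\mathsf{Var}\Big(\frac1N\sum_{t=1}^Ng(Z_t)\Big)\le\frac1N\mathsf E[V(Z)g(Z)^2].$$

**Proof** Let $P$ be the law of $Z$. Consider the total variation measure of $\mathrm{law}(Z_0,Z_k)-P\otimes P$. The average of its two marginals is $2V_k\,dP$, where $0\le V_k\le1$ and $\mathsf EV_k\le\beta(k)$. Hence $|\mathsf{Cov}(g(Z_0),g(Z_k))|\le2\mathsf E[V_kg^2]$. Take $V=1+4\sum_{k\ge1}V_k$ and use $(\sum V_k)^p\le p\sum k^{p-1}V_k$. #

Put $B(x)=\mathsf E[V^p\mid X=x]^{1/p}$. By Hölder's inequality,
$$\mathsf E[V\mid X]\le B(X),\qquad\|B\|_p\le C,\qquad \Pi_RB\le CR^{d/p}.\tag{5}$$

**Lemma 3.2** Let $\Theta$ be the uniform closure of the functions that satisfy H4 and $|\theta|\le1-\min(\xi,1-\xi)/M$ on $\mathcal X$.

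(1) The set $\Theta$ is convex and compact, contains $\theta_0$, and consists of $C_0$-Lipschitz functions. For each $R$ there is a family $\mathcal G_R$ of at most $n^C$ functions, with $|g|\le1$ and $\Pi_Rg=0$, such that for all $z\in L^1(\nu)$ and $e\in\Theta-\Theta$,
$$|\langle z,\Pi_R^\perp e\rangle|\le\frac CR|z|_R+\frac Cn\|z\|_1,\qquad |z|_R:=\max_{g\in\mathcal G_R}|\langle z,g\rangle|.\tag{6}$$

(2) For a function $a$ with values in $[M^{-2},M^2]$, let
$$S_Rz=az-a\,\frac{\Pi_R(az)}{\Pi_Ra}.$$
Then $S_R$ is self-adjoint and $S_R\Pi_R=\Pi_RS_R=0$. If $\Pi_Rz=0$, then with $\kappa=1-M^{-8}$,
$$\|z-M^{-2}S_Rz\|_j\le\kappa\|z\|_j,\qquad j=2,\infty.\tag{7}$$

**Proof** (1) The first assertions follow from H3, H4 and the Arzelà–Ascoli theorem. For $\theta\in\mathcal F$, the function $\theta-\theta(0)$ is a mixture, of total mass at most $C_0$, of the functions
$$\phi(x)=\frac{\cos(\omega\cdot x+\alpha)-\cos\alpha}{|\omega|_1}.$$
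These are 1-Lipschitz for the maximum norm on $\mathcal X$. They are smaller than $1/n$ when $|\omega|_1>2n$, and they depend in a Lipschitz way on $(\omega/|\omega|_1,|\omega|_1,\alpha)$. They therefore have a uniform $1/n$-net of size at most $n^C$. Let $\mathcal G_R$ consist of the functions $(R/2)\Pi_R^\perp\phi$ with $\phi$ in this net. This gives (6), which is preserved under uniform limits.

(2) The algebraic properties are immediate. We have $\langle S_Rz,z\rangle=\min_{z'}\int a(z-z')^2d\nu$, the minimum being over functions $z'$ that are constant on cells. If $\Pi_Rz=0$, this lies between $M^{-2}\|z\|_2^2$ and $M^2\|z\|_2^2$, which proves (7) for $j=2$.

For $j=\infty$, write $z-M^{-2}S_Rz=(1-M^{-2}a)z+M^{-2}a\bar z$, where $\bar z=\Pi_R((a-M^{-2})z)/\Pi_Ra$. Then use $|\bar z|\le(1-M^{-4})\|z\|_\infty$. #

We now divide the sample. From its beginning take $O(\log^5n)$ blocks of length $N=\lfloor n/\log^6n\rfloor$, each followed by a gap of length $N$. The remaining $n-o(n)$ observations form the final block. By the coupling lemma of Berbee (1979), the joint law of the blocks is within total variation distance $O(\beta(N)\log^5n)=O(n^{-2})$ of the product of their laws. Our estimator will be clipped to $[-1,1]$, so we may treat the blocks as independent. Every step below uses new blocks and is analysed conditionally on the earlier ones.

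Let $J=\lceil\log^2n\rceil$. By the inequalities of Chebyshev and Hoeffding, the median of $J$ independent copies of an unbiased estimator is within three standard deviations of its mean, except with probability $2e^{-cJ}$. We say that we *measure* a number when we estimate it in this way. Polynomially many numbers can be measured from the same blocks.

We work on the event that all measurements succeed, which has probability $1-O(n^{-2})$. If a selection required below is impossible, we set $\widehat\psi=0$. Rounding the measurements to multiples of $1/n$ makes all selections measurable.

For a current estimate $\theta\in\Theta$, write
$$e=\theta_0-\theta,\qquad U=\xi-1_{[Y\le\theta(X)]},\qquad u(x)=f_X(x)\mathsf E[U\mid X=x],$$
$$a(x)=f_X(x)f(\theta(x)|x),\qquad b=f_Xv.$$
By H2 and H3, there is a function $\bar a$ with values in $[M^{-2},M^2]$ such that
$$u=\bar ae,\qquad |u-ae|\le C|e|^{1+\min(s,1)}.\tag{8}$$

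**Lemma 3.3** One can construct $\theta\in\Theta$ with $\|e\|_2\preceq\delta$.

**Proof** Take $R\asymp n^{1/(2d+2)}$, so that $R^d/n\asymp1/(R\sqrt n)\asymp\delta^2$. Given $\theta$, measure the cell averages of $u$ and the numbers $\langle u,g\rangle$, $g\in\mathcal G_R$. By Lemma 3.1, the respective variances are at most $CR^d(\Pi_RB)/N$ and $C/N$. By (5), the measured cell averages have $L^2$ error $\preceq\delta$.

Choose $\widehat u$, with $|\widehat u|\le M$, that agrees with the measurements to these accuracies. The function $u$ is one such choice. Then
$$\|\Pi_R(\widehat u-u)\|_2\preceq\delta,\qquad|\widehat u-u|_R\preceq n^{-1/2}.$$
Let $\theta^+$ be the $L^2$ projection of $\theta+M^{-2}\widehat u$ on $\Theta$, and $e^+=\theta_0-\theta^+$. By (6) and (8),
$$\|e^+\|_2^2\le\langle e-M^{-2}\widehat u,e^+\rangle\le(\kappa\|e\|_2+\epsilon)\|e^+\|_2+\epsilon^2,$$
where $\epsilon\preceq\delta$. Thus $\|e^+\|_2\le\kappa\|e\|_2+2\epsilon$. Repeat this step $J$ times, from any starting point. #

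In the next three lemmas $s>0$. We seek weights $w$ for which $b-aw$ is nearly orthogonal to $e$. The function $a$ can be observed only through a kernel. Let $k$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Define $q\in(0,1)$ by $q^s=(1+\kappa)/2$, and put
$$h_\ell=(\log n)^{-2/s}q^\ell,\qquad D_\ell=\frac1{h_\ell}k\Big(\frac{Y-\theta(X)}{h_\ell}\Big),\qquad a_\ell(x)=f_X(x)\mathsf E[D_\ell\mid X=x].$$
Taylor's formula and Hölder's inequality give
$$|a_\ell-a|\le Ch_\ell^s,\qquad\mathsf E[VD_\ell^2\mid X]\le CB(X)h_\ell^{-\tau}.\tag{9}$$

Fix a function $w_0$ and powers of two $R_0\ge R_1\ge\dots\ge R_L$, with $L\le C\log n$. Let $K_m=R_m^d$, and let $\widehat{\mathsf E}_m$ denote the average over the $m$th new block. Define
$$\widehat r_m(g)=\widehat{\mathsf E}_m\Big[g(X)\Big\{v(X)-\sum_{i=0}^{m-1}D_{m-i}w_i(X)\Big\}\Big],\qquad1\le m\le L+1,$$
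$$w_m=M^{-2}K_m\widehat r_m(1_Q)\quad\text{on each cell }Q\text{ of level }R_m,\qquad1\le m\le L.\tag{10}$$
Recent increments, which are the noisiest, are thus paired with wide kernels. The means $W_m=\mathsf Ew_m$ satisfy
$$W_0=w_0,\qquad W_m=M^{-2}\Pi_{R_m}r_m,\qquad r_m=b-\sum_{i<m}a_{m-i}W_i.\tag{11}$$
Put $w=\sum_{m=0}^Lw_m$, $W=\sum_{m=0}^LW_m$ and $r=b-aW$. We shall also use this recursion with $v$, and hence $b$, replaced by zero.

**Lemma 3.4** (1) Let $\|\cdot\|$ be any $L^j(\nu)$ norm, $1\le j\le\infty$, and $A=\|b\|+\|w_0\|$. Then for $1\le m\le L$,
$$\|W\|\le CA,\qquad\|\Pi_{R_m}r\|+\|r_{m+1}-r\|\le CAq^{sm}.\tag{12}$$
If $R_1=\dots=R_m=R$, then
$$\|r_{m+1}-S_R(b/a-w_0)\|\le CAq^{sm}.\tag{13}$$

(2) Suppose $\|w_0\|_\infty\le C$. For $|g|\le1$, the statistic $\widehat r_{L+1}(g)$ is unbiased for $\langle r_{L+1},g\rangle$, and
$$\mathsf{Var}\,\widehat r_{L+1}(g)\preceq q^{-\tau L}/n.\tag{14}$$
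Suppose also that $\|e\|_2\preceq\delta$ and $q^L\ge c\delta$. If $\widehat{\mathsf E}$ is the average over a further block, then
$$\mathsf E\big(\widehat{\mathsf E}[(w-W)(X)U]\big)^2\preceq n^{-2}\max_{1\le m\le L}K_mq^{-\tau m}+n^{-1-c}.\tag{15}$$

**Proof** (1) For $m\ge1$ we have $r_{m+1}=r_m-aW_m+F_m$, where
$$F_m=(a-a_1)W_m+\sum_{i<m}(a_{m-i}-a_{m+1-i})W_i.$$
The partitions are nested, so $W_{m+1}=\Pi_{R_{m+1}}\{(1-M^{-2}a)W_m+M^{-2}F_m\}$. By (9),
$$\|W_{m+1}\|\le\kappa\|W_m\|+\frac C{\log^2n}\sum_{i\le m}q^{s(m-i)}\|W_i\|.$$
Since $L=O(\log n)$ and $\kappa<q^s$, induction gives
$$\|W_m\|\le CAq^{sm}.\tag{16}$$
Now (12) follows from (11) and the identity $r_m-r=\sum_{i<m}(a-a_{m-i})W_i+a\sum_{i\ge m}W_i$.

For (13), put $z=b-a\sum_{i\le m}W_i$. Both $z-r_{m+1}$ and $\Pi_Rz$ have norm at most $CAq^{sm}$. Since $S_R$ annihilates $W_1,\dots,W_m$, we have $S_R(b/a-w_0)=z-a\Pi_Rz/\Pi_Ra$. This proves (13).

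(2) Let $\eta_m(g)$ be $\widehat r_m(g)$ minus its conditional mean given the earlier blocks. Let $\varepsilon_m=M^{-2}K_m\eta_m(1_Q)$ on each cell $Q$. By linearity,
$$w_m-W_m=\sum_{i=1}^mT_{m,i}\varepsilon_i,\qquad\langle\varepsilon_i,g\rangle=M^{-2}\eta_i(\Pi_{R_i}g).\tag{17}$$
Here $T_{m,i}$ is the deterministic solution operator of (11), started at time $i$ with $b=0$. By (16), its norm on every $L^j$ is at most $Cq^{s(m-i)}$. The same bound holds for the norms $\|y\|_{(j)}=\|(\mathsf Ey^2)^{1/2}\|_j$ of random functions, since cell averaging is a contraction for these too.

Put $H_m=1+\sum_{i<m}h_{m-i}^{-\tau/2}|w_i|$. Lemma 3.1 and (9) give
$$\mathsf E\eta_m(g)^2\le CN^{-1}\int g^2B\,\mathsf EH_m^2\,d\nu.$$
Let $C_1=1+\max_m\|W_m\|_\infty$. We claim that $\|w_m\|_{(\infty)}\le C_1q^{-\tau m/2}$ for all $m$. If this holds for all indices below $m$, then $\mathsf EH_m^2\preceq q^{-\tau m}$ everywhere, and so
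$$\mathsf E\eta_m(g)^2\preceq\frac{q^{-\tau m}}n\int g^2B\,d\nu,\qquad\mathsf E\varepsilon_m^2\preceq\frac{K_mq^{-\tau m}}n\,\Pi_{R_m}B.\tag{18}$$
By (4) and (5), the last expression is $\preceq n^{-c}q^{-\tau m}$. Together with (17), this proves the claim for $m$. Hence (18) holds at every step.

For $|g|\le1$, (17) gives
$$\widehat r_{L+1}(g)-\langle r_{L+1},g\rangle=\eta_{L+1}(g)-M^{-2}\sum_{i=1}^L\eta_i\Big(\Pi_{R_i}\sum_{m=i}^LT_{m,i}^*(a_{L+1-m}g)\Big).$$
All the arguments are deterministic and uniformly bounded, by the $L^1$ bound on $T_{m,i}$. So (18) implies (14).

Given $w$, the average in (15) has mean $\langle w-W,u\rangle$ and variance at most $CN^{-1}\int B(w-W)^2d\nu$. By (5), (17) and (18),
$$\mathsf E\int B(w-W)^2d\nu\le\|B\|_2\|w-W\|_{(4)}^2\preceq n^{-1}\max_mK_mq^{-\tau m}.$$
Also $\int(\Pi_{R_i}g)^2B\,d\nu\le CK_0^{1/p}\|g\|_2^2$ for every $g$. Therefore
$$\mathsf E\langle w-W,u\rangle^2\preceq n^{-1}K_0^{1/p}q^{-\tau L}\|u\|_2^2\preceq n^{-1-c},$$
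by (4) and (8). This proves (15). #

The next lemma shows that the fine-scale part of $\theta_0$ can be estimated at the faster rate $\rho$.

**Lemma 3.5** If $s>1/2$, one can construct $\theta\in\Theta$ with $\|e\|_2\preceq\delta$ and
$$\|\Pi_R^\perp e\|_2\preceq\rho\,(R_0/R)^{1/2}\quad\text{for all powers of two }R\le R_0.\tag{19}$$

**Proof** By Lemma 3.3 we know an $L^2$ ball of radius $\preceq\delta$ that contains $\theta_0$. Let $\Theta'$ be its intersection with $\Theta$, and take $\theta\in\Theta'$. Put $h=n^{-1/(2d+2)}\ge\delta$. Since $e$ is bounded and Lipschitz,
$$\|e\|_\infty\le C\|e\|_2^{2/(d+2)}\preceq h.$$
Also $\delta h^{1/2}=n^{-(d+3)/(4d+4)}\le\rho$. Hence (8) gives $\|u-ae\|_2\preceq\rho$.

Fix $R\le R_0$. Run (10) with $v=0$, all levels equal to $R$, and $q^L\asymp h$. Then $W=\mathcal W_Rw_0$ for a linear operator $\mathcal W_R$. By (12) and (13), $\mathcal W_R-a^{-1}S_R$ has norm $O(h^s)$ on $L^2$. So $y_R=\mathcal W_R^*u$ satisfies
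$$\|y_R-S_Re\|_2\preceq\rho.\tag{20}$$

With $w_0=g\in\mathcal G_R$, the statistic $\widehat{\mathsf E}[w(X)U]$ is unbiased for $\langle y_R,g\rangle$. Its variance is $\preceq1/n$, by Lemma 3.1, (15) and $K_0h^{-\tau}\le n$. After measuring these numbers, we can choose $\widehat y_R$ with $\|\widehat y_R\|_2\le1$ and $|\widehat y_R-y_R|_R\preceq n^{-1/2}$.

Write $[z]^2=\sum_{R\le R_0}R\|\Pi_R^\perp z\|_2^2$, the sum being over powers of two. Let $\theta^+$ maximize
$$M^{-2}\sum_{R\le R_0}R\langle\widehat y_R,\Pi_R^\perp(\theta'-\theta)\rangle-\tfrac12[\theta'-\theta]^2$$
over $\theta'\in\Theta'$. The first-order condition in the direction of $\theta_0$ gives
$$[e^+]^2\le\sum_{R\le R_0}R\langle\Pi_R^\perp e-M^{-2}\widehat y_R,\Pi_R^\perp e^+\rangle.$$
By (6), (7), (20) and $R_0\rho^2\asymp n^{-1/2}$, the right side is at most $(\kappa[e]+\epsilon)[e^+]+\epsilon^2$, where $\epsilon\preceq n^{-1/4}$. After $J$ repetitions $[e]\preceq n^{-1/4}$, which implies (19). #

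The recursion balances the cell averages. The starting function $w_0$ is used to balance the variation inside cells.

**Lemma 3.6** Let $\delta\le h\le n^{-c}$ and $q^{L_1}\asymp h$, and take $R_1=\dots=R_{L_1}=R_0$. One can construct $w_0$ such that
$$\|w_0\|_\infty\le C,\qquad|r_{L_1+1}|_{R_0}\preceq(nh^\tau)^{-1/2},\qquad\|w_0\|_2\le C\|\Pi_{R_0}^\perp(b/a)\|_2+Ch^s.$$

**Proof** We omit the index $R_0$ from $\Pi$, $S$ and $\mathcal G$. Write $r_{L_1+1}=\Gamma(b,w_0)$, which is linear in $(b,w_0)$. Let $\kappa_1=(1+\kappa)/2$, and start with $\zeta_0=\Gamma(b,0)$.

Given $\zeta_j$, measure $\langle\zeta_j,g\rangle$ for all $g\in\mathcal G$. By (14), this can be done with accuracy $\lambda\preceq(nh^\tau)^{-1/2}$. Consider the functions $z$ that match the measurements within $\lambda$ and satisfy $\Pi z=0$ and $\|z\|_\infty\le C_2\kappa_1^j$. Let $z_j$ be the one of least $L^2$ norm, and put
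$$\zeta_{j+1}=z_j+\Gamma(0,M^{-2}z_j).$$

By (13), $\zeta_{j+1}$ differs from $z_j-M^{-2}Sz_j$ by at most $Ch^s\|z_j\|$ in norm. So (7) gives $\|\Pi^\perp\zeta_{j+1}\|\le\kappa_1\|z_j\|$, both in $L^2$ and in $L^\infty$. Since $\Pi g=0$ on $\mathcal G$, the function $\Pi^\perp\zeta_j$ is an admissible choice at every step, provided $C_2$ is large enough. In particular $\|z_j\|_2\le\kappa_1^j\|\zeta_0\|_2$.

Take $w_0=M^{-2}\sum_{j<J}z_j$. Then
$$\Gamma(b,w_0)=\sum_{j<J}(\zeta_j-z_j)+\zeta_J,$$
so $|\Gamma(b,w_0)|_{R_0}\le2J\lambda+C_2\kappa_1^J$. The two norm bounds follow by summing geometric series, since $\|\zeta_0\|_2\le C\|\Pi^\perp(b/a)\|_2+Ch^s$ by (13). #

**Proof of Theorem 3.1** Let $\widehat{\mathsf E}$ denote the average over the final block. If $s=0$, take $\widehat{\mathsf E}[v(X)\theta(X)]$ with $\theta$ from Lemma 3.3.

Suppose $s>0$. Choose
$$h=\delta\quad\text{if }d=1,\qquad h=\max\{\delta,\rho^{2/(2s+\tau)}\}\quad\text{if }d\ge2.$$
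If $h>\delta$, then $d\ge2$, and (2) gives $2s>1+2d/(d+2)^2-1/p>1$. In that case take $\theta$ from Lemma 3.5. Otherwise take it from Lemma 3.3. In both cases,
$$\rho^2h^{-\tau/2}+h^s\rho+h^s\|\Pi_{R_0}^\perp e\|_2\preceq\Delta_n+n^{-1/2-c}.\tag{21}$$
For $d=1$ this uses $\rho^2\delta^{-\tau/2}\le n^{-7/12}$.

Choose $L_1\le L$ with $q^{L_1}\asymp h$ and $q^L\asymp\delta$, taking $L=L_1$ if $h=\delta$. Obtain $w_0$ from Lemma 3.6. Run (10) on new blocks with $R_m=R_0$ for $m\le L_1$. For $m>L_1$, let $R_m$ be the largest power of two not exceeding $\max\{1,R_0q^{\tau(m-L_1)/d}\}$. The estimator is
$$\widehat\psi=\widehat{\mathsf E}[v(X)\theta(X)+w(X)U],$$
clipped to $[-1,1]$.

Condition on $\theta$ and $w_0$. The function $\varphi=v\theta+WU$ is then deterministic and bounded by $C$. Before clipping,
$$\widehat\psi-\psi=(\widehat{\mathsf E}-\mathsf E)\varphi+\widehat{\mathsf E}[(w-W)U]+\langle W,u-ae\rangle-\langle r,e\rangle.\tag{22}$$

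The first term has variance at most $C/n$. Since $K_mq^{-\tau m}\le CK_0h^{-\tau}+C\delta^{-\tau}$, (15) and (4) show that the second has root mean square $\preceq\rho^2h^{-\tau/2}+n^{-1/2-c}$. By (8), the third is $\preceq\delta^{1+s}+\delta^2$ in absolute value, and $\delta^2\le n^{-1/2-c}$.

For the fourth term, write
$$\langle r,e\rangle=\langle r,\Pi_{R_0}^\perp e\rangle+\sum_{m=L_1}^{L-1}\langle\Pi_{R_m}r,(\Pi_{R_m}-\Pi_{R_{m+1}})e\rangle+\langle\Pi_{R_L}r,e\rangle.$$
We bound the three parts in absolute value.

- In the first part, replace $r$ by $r_{L_1+1}$ using (12), and apply (6) and Lemma 3.6. This gives the bound $\preceq\rho^2h^{-\tau/2}+1/n+h^s\|\Pi^\perp_{R_0}e\|_2$.
- The sum is empty unless $h>\delta$. In that case, by (12) and (19), its $m$th term is $\preceq q^{sm}\rho\,q^{-\tau(m-L_1)/(2d)}\le Ch^s\rho$, because $s>1/2\ge\tau/(2d)$.
- The last part is $\preceq\delta^{1+s}$.

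By (21), the last three terms of (22) have root mean square $\preceq\Delta_n+n^{-1/2-c}$. This proves the risk bound.

Now suppose $\Delta_n=O(n^{-1/2-c})$ and fix the process. Put $W_*(x)=v(x)/f(\theta_0(x)|x)$. Since $\|e\|_\infty\to0$, we have $b/a\to W_*$ uniformly. Also $\|\Pi_{R_0}^\perp W_*\|_2\to0$, as for every square integrable function. Lemma 3.6, (12) and (13) then give $\|r\|_2\to0$, and so $\|W-W_*\|_2\to0$.

Thus $\varphi-\varphi_0$ is bounded and tends to zero in mean square. Lemma 3.1 yields $(\widehat{\mathsf E}-\mathsf E)(\varphi-\varphi_0)=o_P(n^{-1/2})$. The central limit theorem holds for bounded stationary sequences with summable strong mixing coefficients (Ibragimov and Linnik (1971), Theorem 18.5.4). Applied to $\varphi_0(Z_t)$, it gives (3). Clipping has no asymptotic effect, because $|\psi|<1$. #

For the lower bounds we use the method of two priors (Tsybakov (2009), Section 2.7). Suppose two priors on $\mathcal P$ give laws of the sample at total variation distance at most $1/2$. Suppose also that, with prior probabilities tending to one, $\psi$ lies in two respective intervals at distance $\Delta$. Then $\mathcal R_n\ge c\Delta$.

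In all constructions $X$ has law $\nu$, and $y_0=2\xi-1$. Fix $\chi(x)=\cos(\pi l\cdot x+\alpha)$, with $l\in\mathbb Z^d$, such that $\langle v,\chi\rangle\ne0$. Fix a smooth function $H$ on $[-1,1]$ that vanishes near $y_0$ and satisfies $\int_{-1}^{y_0}H=-2$ and $\int_{y_0}^1H=2$. For small $A$, the density $\frac12(1+AH)$ has $\xi$-quantile $y_0+2A$.

Let $\|\theta\|_{\mathcal F}$ be the infimum of $\int|\omega|_1|\widetilde\theta|$ over all extensions of $\theta$ from $\mathcal X$. Multiplying by a slowly varying cutoff shows that $\|\cos(\omega\cdot x+\alpha)\|_{\mathcal F}\le|\omega|_1$. In particular, constants have norm zero. For smooth $G$ supported inside $\mathcal X$, the Cauchy–Schwarz inequality on $\{|\omega|\le R\}$ and on its complement gives
$$\|G\|_{\mathcal F}\le CR^{1+d/2}\big(\|G\|_2+R^{-d-2}\|\nabla^{d+2}G\|_2\big).\tag{23}$$

**Proof of Theorem 3.2** We use i.i.d. data, which are allowed in all three cases. Comparing the conditional densities $\frac12$ and $\frac12\{1+cn^{-1/2}\chi(x)H(y)\}$ gives $\mathcal R_n\ge cn^{-1/2}$. We may therefore assume $\delta^{1+s}\ge n^{-1/2+c}$.

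Take $R\asymp n^{1/(2d+2)}$ and $K=R^d\asymp n\delta^2$. Put
$$L=4\lceil\log_2n\rceil,\qquad h=\delta/(\log n)^{d+4},\qquad\eta=h^{1+s}/\log n.$$
Let $\phi$ be smooth and supported inside $\mathcal X$, with $0\le\phi\le1$ and $\phi=1$ on $[-1/2,1/2]^d$. Let $\phi_Q$ be its rescaled copy on the cell $Q$, and set
$$A(x)=\pi h\sum_Q(N_Q-L/2)\phi_Q(x).$$
The $N_Q$ are independent binomial $(L,1/2)$ variables, conditioned to be even under the first prior and odd under the second. The two conditional laws have the same moments of all orders below $L$.

Let $Y'$ have conditional density $\frac12(1+A(X)H)$, and put $Y=G_X(Y')$, where
$$G_x(y)=y+\eta\chi(x)k_0(y)\cos\frac{y-y_0}{2h}.$$
Here $k_0$ is smooth, supported inside $(-1,1)$ and equal to one near $y_0$. The map $G_x$ tends to the identity in the Hölder norm of order $s+1$, uniformly in $x$, and hence so does its inverse. The conditional density of $Y$ therefore tends to $\frac12$ in the Hölder norm of order $s$, and H3 holds.

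Since $G_x$ is increasing,
$$\theta_0=y_0+2A+\eta\chi\cos(A/h).$$
For $j\le d+2$, the derivatives of order $j$ of $\theta_0-y_0-\eta\chi$ are $O(hL^{d+2}R^j)$. As $R^{1+d/2}\asymp1/\delta$, (23) gives $\|\theta_0\|_{\mathcal F}\to0$. So H4 holds.

The transformation $G$ is the same under both priors, so it suffices to compare the samples $(X_t,Y_t')$. Given the covariates, both mixtures factor over cells. Consider a cell with $n_Q$ observations, and expand the likelihood ratio $\prod_t\{1+A(X_t)H(Y_t')\}$. Its terms are orthogonal under the uniform law. Those of degree below $L$ have equal means under the two priors. The squared $L^2$ distance between the two mixtures is therefore at most
$$4\sum_{j\ge L}\binom{n_Q}j(Ch^2L^2)^j.$$
We have $\mathsf E\binom{n_Q}j\le(n/K)^j$ and $nh^2L^2/K\to0$. Summing over cells, the total variation distance is $O(K2^{-L})=o(1)$.

For $x\in Q$, the two prior means of $\cos(A(x)/h)$ differ by
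$$2\cos^L\{\pi(1+\phi_Q(x))/2\}=2\sin^L\{\pi\phi_Q(x)/2\}.$$
This function takes values in $[0,2]$ and has the same average $c_n\ge2^{1-d}$ on every cell. Since $\Pi_R(v\chi)\to v\chi$ in $L^2$, the prior means of $\psi$ differ by $\eta\{c_n\langle v,\chi\rangle+o(1)\}$. Under either prior, the standard deviation of $\psi$ is $O(hL/\sqrt K)=O(n^{-1/2})=o(\eta)$. Hence $\mathcal R_n\ge c\eta$. #

**Proof of Theorem 3.3** Put $\tau_0=1+1/\beta_0$ and
$$h=\rho^{2/(2s+\tau_0)},\qquad\epsilon=\frac\rho{\log^2n},\qquad\lambda=\frac{h^s}{\log^2n},\qquad m=\lfloor R_0^{d/2}\rfloor\asymp n\rho^2.$$
Since $\sigma>1/2$, we have $h\ge\rho$ and $\lambda^2\le\rho$. It suffices to show $\mathcal R_n\ge c\epsilon\lambda$. By Theorem 3.2 we may assume $\epsilon\lambda\ge n^{-1/2}$, and then $m\lambda\to\infty$.

*The marginal laws.* Choose $m$ disjoint sets, each of $m$ frequencies, in $\{1,\dots,R_0\}^d$. Draw $\omega_j$ uniformly from the $j$th set and $\alpha_j$ uniformly from $[0,2\pi]$, all independently. Let
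$$g(x)=\sqrt{2/m}\,\sum_{j=1}^m\cos(\pi\omega_j\cdot x+\alpha_j).$$
Then $\|g\|_2=1$. By Hoeffding's inequality on a grid of polynomial size, the event $\mathcal E=\{\|g\|_\infty\le\log n\}$ has probability tending to one. Our prior is the law of $g$ conditioned on $\mathcal E$.

Let $k_1$ be smooth, even, supported in $[-1,1]$, equal to one near zero, and of integral zero. Define
$$f(y|x)=\tfrac12\Big\{1+A_1(x)H(y)+A_2(x)k_1\Big(\frac{y-y_0}h\Big)\Big\},$$
where $A_2=\lambda\chi g$ and
$$2A_1=\epsilon(g-\lambda\chi)(1+A_2)=\epsilon\{(1-\lambda^2\chi^2)g+\lambda\chi(g^2-1)\}.\tag{24}$$
Since $|A_2|\le h^s/\log n$ and $A_1\to0$ uniformly, H3 holds. For $|y-y_0|\le ch$, the conditional distribution function is $\xi-A_1+(y-y_0)(1+A_2)/2$. As $\epsilon\log n=o(h)$, it follows that
$$\theta_0=y_0+\epsilon g-\epsilon\lambda\chi.$$
Moreover $\|\theta_0\|_{\mathcal F}\le C\epsilon\sqrt m\,R_0\to0$, so H4 holds.

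The other prior is concentrated at the null model $A_1=A_2=0$. By Bessel's inequality, $\mathsf E\langle v,g\rangle^2\le C/m^2=o(\lambda^2)$. So the values of $\psi$ under the two priors differ by at least $c\epsilon\lambda$ with probability tending to one.

*The dependence.* Let $P$ be any of these marginal laws, and let $\mathcal A=\{|Y-y_0|\le h\}$. Always $P(\mathcal A)=h$. Put $\ell=c_1h^{-1/\beta_0}$ if $\beta_0<\infty$, and $\ell=1$ otherwise. Let $\widetilde P$ be the probability proportional to $P|_{\mathcal A^c}+\ell^{-1}P|_{\mathcal A}$.

At each time, toss a coin with success probability $1/\ell$. If $Z_t\in\mathcal A$ and the coin fails, set $Z_{t+1}=Z_t$. Otherwise draw $Z_{t+1}$ from $\widetilde P$. This Markov chain has stationary law $P$, and it is i.i.d. when $\ell=1$.

Run two copies from independent stationary starting points, with the same coins and draws. They meet in one step if neither starts in $\mathcal A$, and in any case by the first success. Hence, for $\beta_0<\infty$,
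$$\beta(k)\le2he^{-k/\ell}\le2(c_1\beta_0)^{\beta_0}k^{-\beta_0}.$$
Condition-(b) holds when $c_1$ is small.

*The distance between the mixtures.* The pattern of visits to $\mathcal A$ and of new draws has the same law for all our models. The expected number of new draws in $\mathcal A$ is at most $2nh/\ell$. Outside an event of probability $o(1)$, the sample can thus be generated, by a rule not depending on the model, from $n$ independent draws from $P(\cdot|\mathcal A^c)$ and $n_2=\lceil nh\ell^{-1}\log n\rceil$ independent draws from $P(\cdot|\mathcal A)$.

For these draws, the second moment of the mixture likelihood ratio under the null model is at most
$$\mathsf E\exp\{c_2n\langle A_1,A_1'\rangle+c_3n_2\langle A_2,A_2'\rangle\}.\tag{25}$$
Primes refer to an independent copy from the prior, and $c_2,c_3$ are positive and bounded.

We have $n\epsilon^2+n_2\lambda^2=o(m)$. By (24), the exponent in (25) is a positive semidefinite kernel in $(g,g')$ which is dominated, in the positive semidefinite order, by
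$$t_nm\langle g,g'\rangle+m\lambda^2\langle g^2-1,g'^2-1\rangle,$$
for some $t_n\to0$. By the Schur product theorem, this order passes to all powers of the kernels, and hence to their exponentials. By the Cauchy–Schwarz inequality, the square of (25) is therefore at most
$$\mathsf E\exp\{2t_nm\langle g,g'\rangle\}\cdot\mathsf E\exp\{2m\lambda^2\langle g^2-1,g'^2-1\rangle\}.$$
Removing a conditioning on $\mathcal E$ costs a factor $1+o(1)$.

Since $m\langle g,g'\rangle\le\sum_j1_{[\omega_j=\omega_j']}$, the first factor is at most $(1+o(1))\exp(e^{2t_n}-1)$, which tends to one.

For the second factor, fix $g'$ in $\mathcal E$ and the frequencies of $g$. As a function of the unconditioned phases, $\langle g^2-1,g'^2-1\rangle$ has mean zero. By Bessel's inequality, its squared gradient is at most
$$4m^{-1}\|g(g'^2-1)\|_2^2\le4m^{-1}\log^4n.$$
A uniform variable is a Lipschitz function of a standard normal one. The Gaussian concentration inequality therefore bounds the second factor by $(1+o(1))\exp(Cm\lambda^4\log^4n)$. This tends to one, because $m\lambda^4\le Cn\rho^4=Cn^{-2/(d+2)}$.

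The total variation distance thus tends to zero, and $\mathcal R_n\ge c\epsilon\lambda$. #

## § 4. Rates of Convergence

The three theorems of Section 3 determine the minimax exponent.

**Theorem 4.1** Suppose H1–H4 hold. Then $\mathcal R_n=n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac12,\ \ (1+s)\frac{d+2}{4d+4},\ \ \frac{4\sigma+1}{2\sigma+1}\cdot\frac{d+4}{4d+8}\Big\}$$
and

i) $\sigma=s$ for i.i.d. data;

ii) $\sigma=s$ under condition-(a);

iii) $\sigma=s\beta_0/(1+\beta_0)$ under condition-(b) with $\beta_0>d+2$.

**Proof** The upper bound follows from Theorem 3.1 by letting $p$ increase to $\beta_0$. If $\sigma>1/2$, Theorems 3.2 and 3.3 give the lower bound. If $\sigma\le1/2$, then
$$\frac{4\sigma+1}{2\sigma+1}\Big(1+\frac d{(d+2)^2}\Big)\ge1+\sigma+\frac{3\sigma d}{(d+2)^2}\ge1+\sigma+\frac\sigma{d+2}\ge1+s.$$
By (2), the third term in $\gamma$ is then at least the second, and Theorem 3.2 suffices. #

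**Theorem 4.2** In each case of Theorem 4.1, let
$$s_*=\max\Big\{\frac d{d+2},\ \Big(1+\frac1{\beta_0}\Big)\frac d8\Big\}.$$

i) If $s>s_*$, then $\mathcal R_n\asymp n^{-1/2}$, and an estimator attaining this rate satisfies (3).

ii) If $s<s_*$, then $\mathcal R_n\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.

**Proof** The second term in $\gamma$ is strictly increasing in $s$ and equals $1/2$ at $s=d/(d+2)$. The third is strictly increasing in $\sigma$ and equals $1/2$ at $\sigma=d/8$. For i), apply Theorem 3.1 with $p$ close enough to $\beta_0$. For ii), apply Theorem 4.1. #

**Remark 4.1** When $s=0$ the conditional density is only bounded above and below, and $\mathcal R_n=\delta\,n^{o(1)}$. Lemma 3.3 estimates the whole function $\theta_0$ at this rate, so averaging gains no power of $n$.

**Remark 4.2** Dependence does not change the rate in Lemma 3.3. It changes the rate for $\psi$ because β-mixing allows the rare observations close to the quantile to be repeated many times, and these observations carry the information about $f(\theta_0(x)|x)$. For example, take $s=1$ and $d=7$. Root-$n$ estimation is possible with i.i.d. data. By Theorem 3.3 it is impossible under condition-(b) with $1<\beta_0<7$, although the mixing coefficients are summable.

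**Remark 4.3** At $s=s_*$ the rate is determined only up to a factor $n^{o(1)}$. For $\beta_0\le d+2$ we have proved only the lower bounds, and we give no upper bound under α-mixing. Hypothesis H2 is stronger than the design assumption of Zhang (2004). The estimator uses the constants of the model, and we make no claim about its computational cost.
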